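# Maximal complexity of the landscape of graph colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest entropic complexity that the $q$-coloring problem can have on any graph, up to an additive error that vanishes as $q\to\infty$. When clusters are defined by moves that may change two or more nodes, the complexity at internal entropy $s$ is at most $(1-s/\ln q)(\ln q-2)+o_q(1)$. We construct graphs that reach this bound with clusters separated by a finite fraction of the nodes. Arguments valid for all two-variable constraints cannot give more than $\ln q-1$ in place of $\ln q-2$.

---

The solutions of a constraint satisfaction problem (CSP) often split into clusters between which no small rearrangement can pass. A standard example is $q$-COL, whose solutions are the proper $q$-colorings of a graph with $N$ nodes. Mézard, Palassini and Rivoire [1] proposed a cavity algorithm that estimates, on an individual graph, the exponential number of clusters of each size. This is the *entropic complexity*. Clustering in random instances has since been studied rigorously [2,3], and frozen or disconnected colorings of general graphs have been examined when the number of colors is close to the degree [4].

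How large can the complexity of an individual graph be? The best general bounds we know come from the coding lemma of Paturi, Pudlák and Zane [5], which Ref. [6] combined with isoperimetry to treat large sets of solutions. Its $q$-valued version [7] allows at most $(q!)^{N/q}\approx(q/e)^N$ isolated solutions. Isolation under larger moves improves this for each fixed $q$ [8]. These arguments apply to arbitrary two-variable constraints, however, and for those $(q/e)^N$ is attainable with moves of any fixed size (see *Generalizations*).

In this Letter we show that the answer for coloring is $(q/e^2)^N$, the growth rate of Latin squares. Join two solutions when they differ on at most $L$ nodes, and call the connected components *$L$-clusters*. Let $e^{N\Sigma_L(s)}$ be the number of $L$-clusters with at least $e^{Ns}$ solutions. As in Ref. [1], introduce the potential $e^{N\phi_L(x)}=\sum_C|C|^x$.

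**Theorem 1.** *There is a sequence $\epsilon_q\to0$ such that, for $q\ge8$, every graph and every $L\ge2$,*
$$\phi_L(1-2/\ln q)\le\ln q-2+\epsilon_q .$$
*Consequently $\Sigma_L(s)\le(1-s/\ln q)(\ln q-2)+\epsilon_q$.*

**Theorem 2.** *Let $q\ge3$ and $\Sigma_q^*=\frac2q\ln q!-\ln q$, which exceeds $\ln q-2$. For $0\le s<\ln q$ and $\gamma>0$, there is $\delta>0$ such that for every large $N$ some graph has*
$$\Sigma_{\delta N}(s)\ge(1-s/\ln q)\,\Sigma_q^*-\gamma .$$

At large $q$, the maximal complexity is therefore the same for all move sizes from two nodes to a small fraction of the graph. The restriction $L\ge2$ is necessary, since disjoint $q$-cliques have $(q!)^{N/q}$ one-clusters.

The upper bound exposes the nodes in random order, as in Refs. [5,9]. That method gives the constant $2$ when every alternative color of a node appears on two of its neighbors. Our main task is to eliminate the colors that appear on only one. We show that a small sample of the solution rules almost all of them out, in the spirit of the container method [10].

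***Counting clusters –*** A *flip* recolors one node, and a *swap* exchanges the colors at the ends of an edge. For a solution $\sigma$, let $j_v$ count the colors, including $\sigma_v$, that $v$ can take by a flip or swap leading to a solution. Call $v$ *rigid* if $j_v\le q/\ln q$, and let $R$ be the number of rigid nodes. We write $H$ for Shannon entropy.

**Theorem 3.** *Uniformly over graphs and distributions of a random solution $\sigma$, as $q\to\infty$,*
$$H(\sigma)\le N\ln q-2\,\mathbb ER+o(1)N. \tag{1}$$

We first deduce Theorem 1. If $\sigma$ is uniform in an $L$-cluster $C$ with $L\ge 2$, then
$$\ln|C|\ge\sum_v(\mathbb E\ln j_v-1). \tag{2}$$
To see this, order the nodes and fix the colors before $v$, leaving a set $C'\subset C$. Let $j'_v$ count the colors that $v$ can reach without changing an earlier node. The moves starting from solutions with $\sigma_v=a$ lead to distinct members of $C'$. Indeed, each is undone by flipping back to $a$, or by swapping with the unique neighbor of color $a$.

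Within $C'$ we thus have $\mathbb E[j'_v\mid\sigma_v=a]\le1/\mathbb P(\sigma_v=a)$. By Jensen's inequality, the conditional entropy of $\sigma_v$ is at least $\mathbb E\ln j'_v$. For a random order, $j'_v$ is uniform on an interval of positive integers ending at $j_v$. Its mean logarithm is at least $j_v^{-1}\ln j_v!\ge\ln j_v-1$, which proves (2).

Now choose $C$ with probability proportional to $|C|^x$, where $x=1-2/\ln q$, and choose $\sigma$ uniformly in $C$. Then
$$N\phi_L(x)=H(\sigma)-\frac2{\ln q}\,\mathbb E\ln|C| .$$
By (2), the subtracted term is at least $2(N-\mathbb ER)-o(N)$. Equation (1) gives Theorem 1.

***Reduction to lists –*** Suppose each node has a list $\Gamma_v\subset\{1,\dots,q\}$ containing $\sigma_v$, and that $j_v$ counts only moves respecting the lists. A *pair* is a couple $(v,c)$ with $c\in\Gamma_v$. Let $V_c=\{v:c\in\Gamma_v\}$, and let $\partial_cv$ be the set of neighbors of $v$ in $V_c$.

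The *blockers* $A(v,c)$ are the neighbors of $v$ colored $c$. A pair is *free* if it has no blocker and *lone* if it has exactly one. An *$\epsilon$-sample* contains each node with probability $\epsilon$, independently of everything else.

It suffices to prove (1), for each fixed integer $K$, under the assumptions
$$|\partial_cv|\le Kq\ \text{ for all pairs},\qquad \mathbb E\sum_{\rm pairs}e^{|A(v,c)|/K}\le KNq. \tag{3}$$
Indeed, consider a problem without lists. Take $K$ large, put $\epsilon=K^{-1/2}$, and reveal the colors on an $\epsilon$-sample $S_0$. Let $Y_v$ be the set of colors absent from the sampled neighbors of $v$. Since $\mathbb P(c\in Y_v\mid\sigma)=(1-\epsilon)^{|A(v,c)|}$,
$$\mathbb E\sum_{v,\,c\in Y_v}e^{|A(v,c)|/K}\le Nq,\qquad \mathbb E\sum_{v,\,c\in Y_v}|A(v,c)|\le Nq/\epsilon .$$
Call $(v,c)$ crowded if more than $Kq$ neighbors $u$ of $v$ have $c\in Y_u$. By the second bound, the set $S_1$ of nodes with $(v,\sigma_v)$ crowded has mean size at most $\epsilon N$. Reveal $S_1$ and its colors, and delete $S_0\cup S_1$. Give each remaining node the uncrowded colors that are absent from its deleted neighbors.

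By Markov's inequality, the conditional law of the remaining coloring satisfies (3), except with probability $5\epsilon$. In the exceptional case we use the bound $\ln q$ per node. Rigid nodes stay rigid. Revealing costs at most $\ln q$ per deleted node, plus $O(\epsilon\ln(1/\epsilon))N$ to name $S_1$. Letting $q\to\infty$ and then $K\to\infty$ gives Theorem 3.

From now on $K$ is fixed, (3) holds, and $q$ is large compared with all constants. We may also assume
$$H(\sigma)\ge N\ln q-2N, \tag{4}$$
since otherwise (1) is immediate.

***Four tools –*** Choose $k=\lceil\sqrt{\ln q}\rceil$ independent uniform colors, and let $W$ consist of these colors and their color classes. It carries $O(kN\ln q/q)=o(N)$ information about $\sigma$. Let $V'$ be the set of nodes for which none of these colors is free. In expectation, $V'$ misses $o(N)$ rigid nodes and carries at most $Nq/k=o(Nq)$ free pairs.

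Let $D$ be a $\frac12$-sample. Define
$$h_c(v)=(-1)^{|A(v,c)\cap D|}\quad(v\in V_c),$$
and $h_c(v)=0$ otherwise. The signs attached to different blocker sets are orthonormal functions of $D$. A quantity is *observable* if it is determined by $W$, $D$, $\sigma|_D$ and possibly one further message of entropy $o(N)$. In particular, $h_c$ is observable.

The first tool says that, because of (4), an observer cannot localize the hidden colors. The symbols $\omega,\omega_C$ denote functions that tend to zero with their argument.

**Lemma 1.**

*(a) If $f$ is an observable function from pairs to $[0,1]$ and $\mathbb E\sum f\le\delta Nq$, then $\mathbb E\sum_{v\notin D}f(v,\sigma_v)\le\omega(\delta)N$.*

*(b) Let $Z$ be an observable set of triples $(v,w,c)$, $v\ne w$, with $\mathbb E|Z|\le\delta Nq^2$ and each $(w,c)$ in at most $Cq$ triples. The mean number of $v\notin D$ for which some $w\notin D$ has $\sigma_w=\sigma_v$ and $(v,w,\sigma_v)\in Z$ is at most $\omega_C(\delta)N$.*

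*Proof.* By (4), the entropy left after the observation is at least $\frac N2\ln q-3N$. Let $Z$ be an observable set of $r$-tuples of nodes, each carrying a color, with $r\in\{1,2\}$ and $\mathbb E|Z|\le\delta Nq^r$. Take a maximal disjoint family of tuples outside $D$ whose nodes have the indicated color, and let $t$ be its size.

Encode $t$, then the family, then the other hidden colors. For $a>0$,
$$\ln\binom{|Z|}{t}\le a|Z|/q^r+t\ln(q^r/a).$$
Taking $a=1/\delta$ and comparing entropies gives $\mathbb Et\le5N/\ln(1/\delta)$. Part (a) follows by applying this to $\{f>\sqrt\delta\}$.

In (b), every further node $v$ being counted has its partner $w$ in the maximal family. Once that family is encoded, these $t'$ nodes can be encoded within a known set of at most $2tCq$ couples $(v,c)$. Taking $a=\ln(1/\delta)$ at this second stage gives $\mathbb Et'\le(6+10C)N/\ln\ln(1/\delta)$. ∎

When $f$ or $Z$ does not depend on $D$, the conditions $v,w\notin D$ can be dropped at the cost of a factor of at most $4$.

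We shall use the following consequence. Consider a deterministic family of $O(N)$ sets $X$ of size $O(q)$, each labeled by a color, such that each node lies in $O(1)$ sets of each color. Then
$$\mathbb E\sum_v\ \sum_{X\ni v\text{ of color }\sigma_v}\#\{u\in X\cap V':(u,\sigma_v)\text{ free}\}=o(Nq). \tag{5}$$
For fixed $\zeta>0$, only $o(N)$ of the sets, on average, contain more than $\zeta q$ nodes of $V'$ that are free in their color. A message of entropy $o(N)$ names these sets. By Lemma 1(a), they account for $o(N)$ nodes $v$ in (5). The other sets contribute $O(\zeta Nq)$.

**Lemma 2.** *Let a bipartite graph have degrees at most $Cq$, with $C$ an integer, and let $\eta>0$. Its edges split into blocks and a remainder $F$. Each block has at most $Cq$ nodes per side and minimum degree at least $\eta q$. For every set $X$ of at most $Cq$ nodes on one side, the neighborhoods in $F$ satisfy*
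$$\sum_w|F(w)\cap X|^2\le4C^2\eta q^3 .$$

*Proof.* Remove blocks for as long as possible. Two opposite sets of size at most $Cq$ then span at most $2C\eta q^2$ edges, since otherwise deleting nodes of low degree would leave a block. The $Cq$ largest terms of the sum therefore total at most $2C^2\eta q^3$. Every other intersection has size at most $2\eta q$, and all the sizes sum to at most $C^2q^2$. ∎

Each node lies in at most $C/\eta$ blocks.

Write $\langle\cdot\rangle_Q$ and $\mathrm{Cov}_Q$ for the mean and covariance over a uniform node of $Q$. The next statement is a form of weak regularity [11].

**Lemma 3.** *Let $x_u$, $u\in B$, be Euclidean vectors of norm at most $1$, and let $\kappa>0$. Put $i(Q)=\max_{|g|\le1}\|\mathrm{Cov}_Q(g,x)\|^2$. Some partition of $B$ into at most $2^{1/\kappa}$ parts satisfies $\sum_Q|Q|\,i(Q)\le\kappa|B|$.*

*Proof.* The maximum is attained at a function $g$ with values $\pm1$. Splitting every part according to its maximizer increases $\sum_Q|Q|\,\|\langle x\rangle_Q\|^2$ by at least $\sum_Q|Q|\,i(Q)$. The former sum never exceeds $|B|$, so at most $1/\kappa$ rounds are needed. ∎

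For a family of sets $(A_u)_{u\in Q}$, an *atom* is a class $\{u:A_u=A\}$. Its *mass* is its size divided by $|Q|$. The last tool detects a large atom even when no element of $A$ is sampled. Its polynomial estimator is of the kind used in lossy population recovery [12].

**Lemma 4.** *Given $\lambda,C>0$ and $\beta,\epsilon\in(0,1)$, there are $\ell$, $\beta'>0$ and a randomized test that sees only the intersections of the $A_u$ with an $\epsilon$-sample. Whenever $\langle e^{\lambda|A_u|}\rangle_Q\le C$, the test does the following with error probability at most $\epsilon$. It rejects if some atom has mass at least $\beta$. It accepts if all atoms with $|A|\le\ell$ have mass at most $\beta'$.*

*Proof.* Put $\delta=\epsilon\beta/16$. Choose a polynomial $p(t)=\sum_{i\le r}b_i\binom ti$ with
$$|p(t)-\mathbf 1_{t=0}|\le\delta e^{\lambda t}/C\qquad(t=0,1,\dots).$$
It exists because the sequences $p(t)e^{-\lambda t}$ are dense in $c_0$. Indeed, an annihilating $\ell^1$ sequence has a generating function whose derivatives all vanish at $e^{-\lambda}$, so it is zero.

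Let $p^+(t)=1+\sum_i|b_i|\binom ti$, and give an element $w$ the weight $\langle\mathbf 1_{w\in A_u}\,p^+(|A_u|)\rangle_Q$. The total weight is at most a constant $C'\ge1$. Set $J=\lceil C'/\delta\rceil$ and $\gamma_0=\beta/2$, and for $1\le j\le J$ set
$$\tau_j=\delta\gamma_{j-1}/C',\qquad \gamma_j=\min(\gamma_{j-1},\,\delta^2\tau_j^{2r}/C').$$
Thin the sample to a $\tau_j$-sample $S_j$. Let $T_j$ be
$$\Big\langle\sum_ib_i\tau_j^{-i}\binom{|A_u\cap S_j|}{i}\Big\rangle_Q,$$
truncated to $[0,1]$. Call an element light if its weight is at most $\gamma_j$, and let $\alpha_j$ be the fraction of the sets $A_u$ with no light element. There are four contributions to $\mathbb E|T_j-\alpha_j|$.

- An element of weight above $\gamma_{j-1}$ is sampled with probability at most $\delta$.
- Ignoring the elements with weight in $(\gamma_j,\gamma_{j-1}]$ changes the estimator in $L^1$ by at most their total weight. Averaged over $j$, this is at most $\delta$.
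- The estimator restricted to light elements has mean within $\delta$ of $\alpha_j$, by the choice of $p$.
- Its variance is at most $\tau_j^{-2r}\gamma_jC'\le\delta^2$, because terms with no common light element are independent.

The averages over $j$ therefore satisfy $\mathbb E|\bar T-\bar\alpha|\le4\delta$. An atom of mass at least $\beta$ gives $\bar\alpha\ge\beta$. At most $\ell=\lceil C'/\gamma_J\rceil$ elements are ever non-light, so in the accepting case the choice $\beta'=2^{-\ell}\beta/4$ gives $\bar\alpha\le\beta/4$. Reject when $\bar T\ge\beta/2$. ∎

***Discarding colors –*** Define
$$P(v,u)=\mathbf 1\{\sigma_v\in\Gamma_u,\ A(u,\sigma_v)\subset\{v\}\}.$$
Thus $P(v,u)=1$ means that $u$ could take the color of $v$ if $v$ gave it up.

A *system of multiplicity $m$* consists, for each color $c$, of subsets of $V_c$ called *cells*, with each node in at most $m$ cells of each color. The system may depend on $W$. The atoms of a cell of color $c$ are those of the family $A(u,c)$. The system is *$\delta$-thin* if
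$$\mathbb E\sum_{v\text{ rigid}}\ \sum_{X\ni v\text{ of color }\sigma_v}\langle P(v,\cdot)\rangle_X\le\delta N .$$

**Lemma 5.** *Given $m,n,\epsilon$, there is $\delta>0$ with the following property. For any $\delta$-thin system of multiplicity $m$, one can compute a set $\Delta$ of pairs from $W$, the colors on an $\epsilon$-sample, and independent coins, such that in expectation:*

*(i) at most $\epsilon N$ rigid nodes have $(v,\sigma_v)\in\Delta$;*

*(ii) for any choice, depending on $\sigma$ and $W$, of at most $n$ atoms per cell, at most $\epsilon Nq$ of their pairs lie outside $\Delta$.*

It will matter that $\delta$ does not depend on the sizes of the cells.

*Proof.* Put $\beta=\epsilon/(3mn)$. We choose the further constants in the order $C,(\ell,\beta'),\eta,\kappa,\zeta,\delta$.

Partition each cell of color $c$ by Lemma 3, using $x_u=(Kq)^{-1/2}\mathbf 1_{\partial_cu}$. Apply to each part $Q$ the test of Lemma 4, with $\lambda=1/(2K)$ and error $\epsilon/(6m)$. Let $\Delta$ consist of the pairs in rejected parts.

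Call $Q$ overloaded if $\langle e^{|A(u,c)|/2K}\rangle_Q>C$. By (3), overloaded parts contain at most $mKNq/C$ pairs on average. Chosen atoms of mass below $\beta$ in their part contain at most $\beta nmNq$ pairs. Adding the errors of the test proves (ii) for large $C$.

For (i), let $v\in Q$ have the color $c$ of $Q$. If $Q$ is overloaded, then conditionally on $v\notin D$ we have $\langle e^{|A(u,c)\cap D|/K}\rangle_Q\ge C/2$ with probability at least $1/2$. This follows from the arithmetic–geometric mean inequality, on replacing $D$ by its complement away from $v$. The parts with this observable property contain at most $2mKNq/C$ pairs on average. By Lemma 1(a), overloaded parts account for at most $\epsilon N/6$ nodes $v$ when $C$ is large. Errors of the test account for another $\epsilon N/6$.

Let $\rho_A$ be the fraction of $u\in Q$ with $A(u,c)\setminus\{v\}=A$. In every remaining case of rejection, $\rho_A>\beta'$ for some $|A|\le\ell$. Put $\beta_i=\beta'(\eta/2)^{\ell-i}$, and take a smallest $A$ with $\rho_A>\beta_{|A|}$.

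Suppose first that $A$ contains a node $w$, and let $f\ge\beta_0$ be the fraction of $Q$ adjacent to $w$. The nodes $v$ and $w$ have the same color, so they are not adjacent. There are two cases.

*Case $f>1-\eta$.* Take $\eta<1/2$. Each part has at most $2Kq$ nodes $w\in V_c$ adjacent to more than a fraction $1-\eta$ of it. Hence there are at most $2\eta mKNq^2$ triples $(v,w,c)$ of this kind with $v$ not adjacent to $w$. Each $(w,c)$ lies in at most $2mKq$ of them. For small $\eta$, Lemma 1(b) bounds the contribution by $\epsilon N/6$.

*Case $f\le1-\eta$.* Conditionally on $v,w\notin D$, the coefficient of $(-1)^{|(A\setminus\{w\})\cap D|}$ in $\mathrm{Cov}_Q(\mathbf 1_{\partial_cw},h_c)$ is
$$(1-f)\rho_A-f\rho_{A\setminus\{w\}}\ge\beta_0 .$$
The covariance is bounded by $1$, so its modulus is at least $\beta_0/2$ with probability at least $\beta_0/2$.

Consider the observable triples $(v,w,c)$ with $v\in Q$, $f\ge\beta_0$ and a covariance this large. By Lemma 3, there are at most $4\kappa mKNq^2/\beta_0^2$ of them. Each $(w,c)$ lies in at most $mKq/\beta_0$ of them. For small $\kappa$, Lemma 1(b) again gives $\epsilon N/6$.

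Suppose finally that $A=\emptyset$. Parts smaller than $\zeta$ times their cell contain at most $\zeta2^{1/\kappa}mNq$ pairs, so by Lemma 1(a) they account for at most $\epsilon N/6$ nodes when $\zeta$ is small. For the other parts, the cell $X$ has $\langle P(v,\cdot)\rangle_X>\zeta\beta_0$. Thinness bounds the number of these rigid nodes by $\delta N/(\zeta\beta_0)\le\epsilon N/6$. ∎

***Finding the cells –*** Fix a small $\epsilon>0$. We cover all but $O(\epsilon Nq)$ of the lone pairs on $V'$ by two thin systems, using a bounded number of atoms per cell. Counts that depend on $\sigma$ or $W$ are expectations.

*Step 1: windows.* For each $c$, take two copies of $V_c$, joined according to the edges of the graph. Regard the left copy as blockers and the right copy as blocked nodes. Apply Lemma 2 with $1/\eta$ an integer, obtaining a remainder $F_c$. Call the right side of a block a *window* of color $c$. Windows have multiplicity $m=K/\eta$, and there are at most $mN/\eta$ of them in all.

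Few lone pairs are blocked through the remainder. To show this, put
$$T(w,c)=\frac1{Kq}\sum_{u\in F_c(w)\cap V'}h_c(u).$$
By orthonormality, $(Kq)^2\,\mathbb E_DT^2$ counts the couples $u,u'$ in this sum that have equal blocker sets. Empty blocker sets contribute $o(Nq)$ to $\mathbb E\sum T^2$. Otherwise $u,u'\in\partial_cz$ for some node $z$ of color $c$. Applying Lemma 2 with $X=\partial_cz$ and summing over $z$ gives
$$\mathbb E\sum_{w,c}T(w,c)^2\le(4\eta+o(1))Nq .$$
Conditionally on $w\notin D$, the mean of $Kq\,T(w,\sigma_w)$ is the number of lone pairs on $V'$ that $w$ blocks through the remainder. By Lemma 1(a) applied to $|T|$, these pairs total at most $\epsilon Nq$ if $\eta$ is small. Fix such an $\eta$.

Every other lone pair on $V'$ belongs to the window of the block containing its blocking edge. Each blocker occurs in at most $m$ blocks, so at most $mN/n$ windows receive more than $n$ distinct blockers. Fix $n\ge mK/\epsilon$. The pairs in these windows number at most $\epsilon Nq$.

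*Step 2: districts.* Apply Lemma 2 to the incidence graph between nodes and windows, with $C=m$ and a parameter $\eta'$ chosen below. Call the node side of a block a *district*. Districts carry no color. They have sizes between $\eta'q$ and $mq$, and multiplicity $m'=m/\eta'$. Let $X^\circ$ be the set of nodes joined to the window $X$ in the remainder.

*Step 3: the first system.* If $\nu(u,v)$ counts the sets $X^\circ$ containing both $u$ and $v$, then Lemma 2 and (3) give
$$\sum_{u,v}\nu(u,v)^2\le\frac{4m^3\eta'}{\eta}Nq^3,\qquad \sum_{u\sim v}\Big(\frac{|\Gamma_u\cap\Gamma_v|}{q}\Big)^2\le KNq .$$
Draw $k'=\lceil3/\epsilon\rceil$ uniform colors, and classify each node by the first one that lies in its list. Unclassified nodes carry at most $Nq/k'$ pairs on average. Two nodes share a class with probability at most $k'|\Gamma_u\cap\Gamma_v|/q$.

By Cauchy–Schwarz and Markov, we can fix the draw so that two bounds hold. Unclassified nodes carry at most $\epsilon Nq$ pairs. The intersections of the sets $X^\circ$ with the classes contain at most $C_1\sqrt{\eta'}Nq^2$ edges in total, where $C_1$ does not depend on $\eta'$.

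Take as cells these intersections, restricted to $V'$. Discard those smaller than $\epsilon\eta q/(k'm)$, which loses at most $\epsilon Nq$ pairs.

If $P(v,u)=1$, then either $u$ is adjacent to $v$ or $(u,\sigma_v)$ is free. The second possibility is negligible by (5). For the first, apply Lemma 1(a) to the sum of the degrees of $v$ in its cells of color $c$, divided by $mKq$. The system is thus $\delta$-thin for any prescribed $\delta$, provided $\eta'$ is small. Fix $\eta'$ so that Lemma 5 applies with $(m,n,\epsilon)$, and let $\Delta_1$ be its output.

*Step 4: the second system.* The lone pairs still to be treated are assigned, through their windows, to districts. There are at most $mm'N$ resulting triples of a blocker, a window and a district. Fix $n'\ge m^2m'/\epsilon$. Apart from $\epsilon Nq$ pairs, we may then assume that each district receives at most $n'$ blockers of each color.

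For nodes $u,u'$, let $\chi(u,u')$ be the fraction of the $q$ colors that lie in both lists and satisfy $A(u,c)=A(u',c)$. Let $\chi_W$ be the same fraction among the $k$ colors of $W$, and put $\chi_D=q^{-1}\sum_ch_c(u)h_c(u')$. Given $\sigma$, both are averages of independent bounded variables, and both have mean $\chi$. Hence $\mathbb E|\chi_W-\chi_D|=o(1)$ for each $u,u'$.

The kernel $\chi_W$ is a Gram matrix of vectors of norm at most $1$. For each district $B$, use these vectors and a new parameter $\kappa$ to partition $B\cap V'$ by Lemma 3. Discard the parts smaller than $\epsilon2^{-1/\kappa}|B|/m'$, which loses at most $\epsilon Nq$ pairs. Each remaining part $Q$ has size of order $q$. For $|g|\le2$,
$$\frac1q\sum_c\mathrm{Cov}_Q(h_c,g)^2\le4\,i(Q)+16\langle|\chi_W-\chi_D|\rangle_{Q\times Q}. \tag{6}$$

Call a function of $(v,Q)$ *small* if the expected sum of its modulus over $v\in Q$ and all parts $Q$, divided by $N$, tends to zero as $q\to\infty$ and then $\kappa\to0$. By (6) and Lemma 1(a),
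$$\mathbf 1_{v\notin D}\,\mathrm{Cov}_Q(h_{\sigma_v},g_{v,Q})\quad\text{is small} \tag{7}$$
for any observable functions $g_{v,Q}$ bounded by $2$.

The observable quantity
$$\hat P(z,u)=2\cdot\mathbf 1\{z\in D,\ \sigma_z\in\Gamma_u\}\,(-1)^{|(A(u,\sigma_z)\setminus\{z\})\cap D|}$$
has mean $P(z,u)$ over $D$, and depends on $D$ only within the color class of $z$. Similarly, conditionally on $v\notin D$, the mean of $h_{\sigma_v}(u)$ is $P(v,u)$.

Put $a(v)=\langle P(v,\cdot)\rangle_Q$ and $b(v)=\langle P(\cdot,v)\rangle_Q$, so that $\langle a\rangle_Q=\langle b\rangle_Q$. Use (7) first with $g(u)=\hat P(u,v)$ and then with $g(u)=\langle\hat P(\cdot,u)\rangle_Q$, and average over $D$. Different color classes are sampled independently, and the terms with equal colors are negligible by (5). It follows that both
$$\langle P(v,\cdot)P(\cdot,v)\rangle_Q-a(v)b(v)\qquad\text{and}\qquad \mathrm{Cov}_Q(P(v,\cdot),b)$$
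are small. Averaging the second over $v\in Q$ shows that $\mathrm{Var}_Q\,b$ is small.

We now use rigidity under swaps. If $P(v,u)P(u,v)=1$, then either $u$ and $v$ can swap or $(u,\sigma_v)$ is free. A rigid node has $o(q)$ swaps, so by (5) the function $\mathbf 1_{\rm rigid}\,ab$ is small. Since
$$\langle\mathbf 1_{\rm rigid}\,a\rangle_Q^2\le\langle\mathbf 1_{\rm rigid}\,a\rangle_Q\langle b\rangle_Q\le\langle\mathbf 1_{\rm rigid}\,ab\rangle_Q+\sqrt{\mathrm{Var}_Q\,b},$$
the function $\mathbf 1_{\rm rigid}\,a$ is small too.

Take as cells of color $c$ the sets $Q\cap V_c$ of size at least $\epsilon|Q|/m'$. This loses at most $\epsilon Nq$ further pairs. In such a cell $X$ we have $\langle P(v,\cdot)\rangle_X\le m'a(v)/\epsilon$. For small $\kappa$, Lemma 5 therefore applies with $(m',n',\epsilon)$. Let $\Delta_2$ be its output.

***Counting solutions –*** Let $\Gamma'$ consist of the pairs on $V'$ outside $\Delta_1\cup\Delta_2$, and let $S$ be the union of the two samples used to compute it. Let $d_v$ count the colors of $\Gamma'_v$ with at most one blocker. The four steps give, with absolute implied constants,
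$$\mathbb E\,\#\{v\text{ rigid}:\sigma_v\notin\Gamma'_v\}=O(\epsilon N),\qquad \mathbb E\sum_vd_v=O(\epsilon Nq).$$

Encode $W$, then $\sigma|_S$, then the other nodes in the order of fresh independent times $t_v$, uniform in $[0,1]$. Let $y_v$ count the colors of $\Gamma'_v$ not carried by a neighbor with an earlier time. To encode $\sigma_v$, give each of these colors the weight $(|\Gamma'_v|/q+\sqrt\epsilon)/y_v$, and give each color outside $\Gamma'_v$ the weight $1/q$. The weights sum to at most $1+\sqrt\epsilon$.

Every node costs at most $\ln q+\sqrt\epsilon$. A node with $\sigma_v\in\Gamma'_v$ saves a further $\ln[(|\Gamma'_v|+\sqrt\epsilon\,q)/y_v]\ge0$. A color with at least two blockers survives until time $t_v$ with probability at most $(1-t_v)^2$. By Jensen's inequality, the mean saving is at least
$$-\int_0^1\ln\Big(t^2+\frac{d_v}{\sqrt\epsilon\,q}\Big)dt\ \ge\ 2-\pi\Big(\frac{d_v}{\sqrt\epsilon\,q}\Big)^{1/2}.$$
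Summing over the rigid nodes outside $S$ gives
$$H(\sigma)\le N\ln q-2\,\mathbb ER+O(\epsilon^{1/4}N)+o(N).$$
Since $\epsilon$ is arbitrary, Theorems 3 and 1 follow. ∎

***Constructing distant clusters –*** We prove Theorem 2 by exhibiting a forbidden range of distances, following the idea of Refs. [2,13]. Let $N=qn$. Take two independent uniform ordered partitions of the nodes into $n$ sets of size $q$, and make each set a clique. Then add every possible edge independently with probability $\gamma/n$.

Every solution has $n$ nodes of each color. The expected number of solutions is
$$\frac{N!}{(n!)^q}\Big[\frac{(n!)^q(q!)^n}{N!}\Big]^2\Big(1-\frac\gamma n\Big)^{q\binom n2}=e^{N(\Sigma_q^*-\gamma/2)+o(N)},$$
where now $q$ is fixed and $N\to\infty$.

Condition on $\sigma$ being a solution. Consider the balanced assignments $\tau$ for which $n\rho_{ab}$ nodes have $(\sigma_v,\tau_v)=(a,b)$. Put $y=\sum_{a\ne b}\rho_{ab}$, so that their distance from $\sigma$ is $ny$, and assume $y\le1$. With $\Pi=\prod_{a\ne b}\rho_{ab}^{-n\rho_{ab}}$, their number satisfies
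$$\mathcal M\ge\Pi\,e^{n(y-y^2)-o(n)},$$
by Stirling's formula and $-\rho\ln\rho\ge\rho(1-\rho)$.

One partition is properly colored by $\tau$ with conditional probability $\mathcal Y/\mathcal M$. Here $\mathcal Y$ counts the sequences of $n$ permutations of the colors in which $a$ is sent to $b$ exactly $n\rho_{ab}$ times.

Give a permutation $\pi$ the weight $\prod_{a:\pi(a)\ne a}\rho_{a\pi(a)}^{1/2}$. Each sequence counted by $\mathcal Y$ has weight $\Pi^{-1/2}$. The identity has weight $1$, the transpositions total at most $y/2$, and the other permutations total at most $q!\,y^{3/2}$. Hence
$$\mathcal Y\le\Pi^{1/2}\exp[n(y/2+q!\,y^{3/2})].$$

At least $n^2y(1-y)$ potential edges are monochromatic for $\tau$ and not for $\sigma$. The conditional expected number of solutions with overlap $\rho$ is therefore at most
$$\frac{\mathcal Y^2}{\mathcal M}\,e^{-\gamma ny(1-y)}\le\exp\big\{n\big[2q!\,y^{3/2}+y^2-\gamma y(1-y)\big]+o(n)\big\}.$$
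The two partitions cancel the entropy at first order in $y$, and the added edges make the exponent negative. For small $\delta$, the bound is exponentially small throughout $\delta q<y\le2\delta q$. There are only polynomially many overlaps $\rho$.

Consequently some graph has $e^{N(\Sigma_q^*-\gamma/2)-o(N)}$ solutions with no other solution at a distance in $(\delta N,2\delta N]$. The $\delta N$-cluster of each lies within distance $\delta N$ of it, so it has at most $e^{\gamma N/4}$ members when $\delta$ is small. This yields at least $e^{N(\Sigma_q^*-3\gamma/4)-o(N)}$ clusters.

For general $s$ and $N$, use this graph on the largest multiple of $q$ not exceeding $(1-s/\ln q)N$, and leave the other nodes isolated. Every cluster then has at least $e^{Ns}$ members. Rescaling $\delta$ proves Theorem 2. ∎

***Generalizations –*** Theorem 1 does not extend to arbitrary two-variable constraints on $q$ values. Take a $q$-regular bipartite graph of girth larger than $2L$, with $N$ nodes per side. Let each left node choose an incident edge, and forbid two choices with the same right end. The solutions are the perfect matchings, and any two differ on more than $L$ variables. By Schrijver's theorem [14], there are at least $[(q-1)^{q-1}/q^{q-2}]^N\ge(q/e)^N$ of them. The additional factor $e^{-N}$ in Theorem 1 thus reflects a property of coloring: the same graph constrains every color.

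***Conclusions –*** At large $q$, the entropic complexity of an individual graph can reach the line $(1-s/\ln q)(\ln q-2)$ and cannot exceed it by more than $o_q(1)$, once moves of two nodes are allowed. Requiring an extensive separation between clusters costs nothing further at this order. Erdős–Rényi graphs lie far below this line in their clustered phase, which is expected to begin near mean degree $q\ln q$, where the total entropy per node is only about $\frac12\ln q$.

Our proof gives no useful rate for $\epsilon_q$ and does not determine the maximum at fixed $q$. For $q=3$, the case studied numerically in Ref. [1], Theorem 2 gives complexities arbitrarily close to $\frac13\ln\frac43\simeq0.096$. The graphs we construct contain $q$-cliques, and we leave open the maximum over locally tree-like graphs.

---

[1] M. Mézard, M. Palassini, and O. Rivoire, Phys. Rev. Lett. **95**, 200202 (2005).

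[2] D. Achlioptas and A. Coja-Oghlan, in *Proc. FOCS* (2008); arXiv:0803.2122.

[3] C. Wang, Y. Yin, Y. Yu, and Y. Zhang, arXiv:2611.05981.

[4] M. Bonamy, N. Bousquet, and G. Perarnau, Combin. Probab. Comput. **30**, 330 (2021); S. Cambie, W. Cames van Batenburg, D. W. Cranston, J. van den Heuvel, and R. J. Kang, arXiv:2505.08020.

[5] R. Paturi, P. Pudlák, and F. Zane, in *Proc. FOCS* (1997).

[6] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, J. Comput. Syst. Sci. **74**, 386 (2008).

[7] T. Feder and R. Motwani, J. Algorithms **45**, 192 (2002).

[8] R. Paturi, P. Pudlák, M. Saks, and F. Zane, J. ACM **52**, 337 (2005); T. Hertli, I. Hurbain, S. Millius, R. Moser, D. Scheder, and M. Szedlák, in *Proc. CP* (2016).

[9] J. Radhakrishnan, J. Combin. Theory A **77**, 161 (1997); N. Linial and Z. Luria, Combinatorica **34**, 471 (2014).

[10] D. Kleitman and K. Winston, Discrete Math. **41**, 167 (1982).

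[11] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[12] A. Moitra and M. Saks, in *Proc. FOCS* (2013).

[13] M. Mézard, T. Mora, and R. Zecchina, Phys. Rev. Lett. **94**, 197205 (2005).

[14] A. Schrijver, J. Combin. Theory B **72**, 122 (1998).
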